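# The Parallel Time of Learning Latent Tree Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. learn a latent tree on $p$ observed variables in $O(\log p)$ parallel time when its degree and depth are bounded. We determine how far this can be improved. With polynomially many processors and concurrent writes, the optimal time to learn the structure of a two-state latent tree of depth $\delta$ is $\Theta(1+\delta/\log\log p)$. Bounded depth therefore allows constant time, while balanced trees need time $\Omega(\log p/\log\log p)$ however many samples are given. The lower bound is unconditional.

For circuit depth we also find leading constants. Below the Kesten–Stigum threshold, and for depth up to a small multiple of $\log p$, estimating pairwise distances is optimal including the constant. For merging complete sub-trees we find the constant at every edge correlation, and it has a corner at that threshold. The main tool is a switching lemma for the dependent restrictions generated by a Markov tree.

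## 1 INTRODUCTION

A latent tree model explains the dependence among observed variables by a tree whose other nodes are hidden. Huang et al. (2019) proposed to learn such a model in parallel. They estimate pairwise information distances, form groups from a minimum spanning tree, learn a sub-tree on each group, and merge the results. Their time bound is logarithmic in $p$ for shallow trees of bounded degree, and it grows exponentially with the depth. This leaves three questions.

1. **Question 1: Shallow trees.** Is logarithmic time necessary when the depth is bounded?
2. **Question 2: Deep trees.** What is the true dependence on depth? Can extra samples compensate for it?
3. **Question 3: Merging.** Once large sub-trees are known, how long does it take to decide how they are joined?

We know of no earlier tight answer to any of these. Existing lower bounds for learning latent trees count samples or distance queries. The closest result is due to Moitra, Mossel and Sandon (2020): circuits of constant depth and polynomial size cannot guess the root state of a known tree. Appendix A discusses this and other work.

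**Summary of Contributions**

**Optimal parallel time.** We answer Questions 1 and 2 with matching upper and lower bounds (Theorem 7.1). The upper bound holds for any fixed number of states and needs no bound on the degree. The lower bound holds for every edge correlation $\theta\in(0,1)$, including those for which logarithmically many samples determine a balanced tree.

**Exact cost of merging.** With circuits of size $W$, merging four known complete sub-trees of height $h$ takes depth $(\tau(\theta)+o(1))\,h/\log\log W\pm O(1)$ (Theorem 7.2), where

$$
\tau(\theta)=\begin{cases}\log\dfrac1\theta, & 2\theta^2\ge1,\\[2mm] \log\dfrac{1}{\sqrt2\,\theta^2}, & 2\theta^2\le1.\end{cases}
$$

**A switching lemma for trees.** Håstad's lemma concerns variables that survive a restriction independently. We prove a bound of the same form, with an absolute constant, when the surviving variables form a percolation cluster and share one value (Lemma 6.2).

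## 2 LATENT TREE GRAPHICAL MODEL

Let $\mathcal T$ be a tree with $p$ observed nodes, which include all leaves. Each node carries a variable with $k$ states, and the joint law is Markov on $\mathcal T$. If $P_{vw}$ is the joint probability table of nodes $v$ and $w$, their *information distance* is

$$
\operatorname{dist}(v,w)=-\log\frac{|\det P_{vw}|}{\sqrt{\det P_{vv}\det P_{ww}}}.
$$

This is the discrete case $d=k$ of the distance used by Huang et al. It is additive along paths (Choi et al., 2011).

**Assumption 2.1 (Structure).** Every hidden node has degree at least three.

**Assumption 2.2 (Parameters).** Every edge has distance in $[l,u]$, where $0<l\le u$. Every state of every node has probability at least $\pi_0\in(0,1/k]$.

Constants, including those in $O(\cdot)$, may depend on $k,l,u,\pi_0$.

The *depth* of $\mathcal T$ is the least $\delta$ with the following property: after any edge is deleted, each of its endpoints is within $\delta$ edges of an observed node in its own component.

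*Remark:* This depth lies between the effective depth of Huang et al. and twice that quantity. Assumption 2.1 gives $\delta\le\log_2p$.

**Broadcast model.** The lower bounds use uniform signs $\sigma_v=\pm1$ with correlation $\theta=e^{-u}$ across every edge. To generate them, root the tree and label the edges independently. A label is $*$ with probability $\theta$, and otherwise a uniform sign. A child copies its parent across a $*$ edge and otherwise takes the sign of the edge. Every edge has information distance $u$.

**Model of computation.** We use circuits of AND and OR gates with unbounded fan-in and free negations. The size counts gates, inputs and outputs. A circuit may be drawn at random, independently of the data. Up to a constant factor in depth and a polynomial change in size, depth and size correspond to time and processors on a non-uniform concurrent-read concurrent-write PRAM (Stockmeyer and Vishkin, 1984).

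**Learning objective.** The input is $N$ independent samples of the observed variables. The output is an adjacency matrix of $\mathcal T$. Hidden nodes may have arbitrary names, and unused names are isolated. Let $D_{\rm learn}(p,\delta,W)$ be the least depth of a circuit of size at most $W$ that succeeds with probability at least $2/3$ on every model of depth at most $\delta$. The designer chooses $N$, subject only to the size bound.

**Merging objective.** Let $U$ be a rooted tree in which every non-leaf has two children. Take four copies with roots $v_1,\dots,v_4$. In the tree $12|34$, one new node is joined to $v_1,v_2$, another to $v_3,v_4$, and the two new nodes are adjacent. Define $13|24$ and $14|23$ likewise.

The input consists of broadcast samples of the leaves, whose positions in the copies are known. The task is to identify the pairing with probability at least $2/3$. When $U$ is complete of height $h\ge1$, let $D_{\rm merge}(h,W)$ be the least depth needed. In that case $p=2^{h+2}$.

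## 3 APPROACH OVERVIEW

One layer of a circuit of size $W$ can amplify a small bias by a factor of about $\log W$. The correlations needed to resolve a tree of depth $\delta$ have order $e^{-2u\delta}$. They can therefore be measured in about $2u\delta/\log\log W$ layers. The remaining combinatorial work takes constant depth (Section 4).

When sub-trees are known, one can amplify inside each of them before multiplying their outputs. The gain then counts twice (Section 5).

For the lower bound we reveal the edge labels from the leaves upward. Each time the leaf-to-ancestor correlation falls by a factor of about $\log W$, one layer of the circuit collapses. A shallow circuit thus becomes constant before the edges that distinguish two trees are reached (Section 6).

## 4 STRUCTURE LEARNING

We use a version of the classical amplification circuits for approximate majority. Appendix B gives a proof.

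**Lemma 4.1 (Amplifier).** Let $L$ exceed an absolute constant, let $e^{-L}\le\varepsilon\le1$, and let $0<z_0\le1$. For any number of input bits there is a random circuit with $e^{O(L)}$ gates and depth
$$\frac{\log(1/\varepsilon)}{\log(L/4)}+O(1)$$
whose acceptance probability depends only on the fraction $z$ of ones. This probability is at least $1-e^{-L/5}$ if $z\ge z_0(1+\varepsilon)$, and at most $e^{-L/5}$ if $z\le z_0(1-\varepsilon)$.

**Naming nodes by triples.** The *median* of three nodes, not necessarily distinct, is the node common to the three paths between them. We name each hidden node by a nearby observed triple of which it is the median. No spanning tree or sequence of merges is then needed. Put
$$\eta=l/20,\qquad \rho=u(\delta+1),\qquad R=2\rho+2u+8\eta.$$

**Procedure 1: Structure from triples**

1. For all observed $a,b$, compute $\hat d(a,b)$ within $\eta$ of $\min\{\operatorname{dist}(a,b),R\}$.
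2. For each observed triple $A=(a,b,c)$, put $\lambda_A(a)=\frac12\big(\hat d(a,b)+\hat d(a,c)-\hat d(b,c)\big)$, and similarly for $b,c$. Keep $A$ if all three values are at most $\rho+2\eta$.
3. For kept triples $A,B$, put
$$\Delta(A,B)=\min\Big\{2u,\ \max_{a\in A,\,b\in B}\big[\hat d(a,b)-\lambda_A(a)-\lambda_B(b)\big]\Big\}.$$
4. Identify $A$ and $B$ if $\Delta(A,B)<l/2$. Name the class of $(a,a,a)$ by $a$, and every other class by its first triple.
5. Join the distinct classes of $A$ and $B$ if $\Delta(A,B)\le u+l/5$ and no kept $C$ satisfies
$$\max\{\Delta(A,C),\Delta(C,B)\}<\Delta(A,B)-l/2.$$

**Lemma 4.2.** Let $L\ge C\log p$ for a sufficiently large constant $C$. With $N=O(e^{4u\delta}\log p)$ samples, Procedure 1 returns $\mathcal T$ with probability at least $2/3$. It has size $e^{O(L)}$ and depth $2u\delta/\log(L/4)+O(1)$.

The proof is in Appendix C.

## 5 MERGING SUB-TREES

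Let $U$ be complete of height $h$. We estimate each root by an approximate majority of its leaves. A random shift of the threshold lets the estimate retain a signal far smaller than the amplifier's resolution. For a large constant $C$, put
$$K=\big\lceil Ch\max\{2^{h/2},(2\theta)^h\}\big\rceil.$$

**Procedure 2: Merging by two amplifications**

1. Independently for each sample and each copy $j$, draw a uniform sign $\zeta$ and a uniform integer $\xi\in[-K,K]$. Multiply the leaf signs by $\zeta$. Append $2K$ signs, of which $K+\xi$ are positive.
2. Apply an amplifier with $z_0=1/2$ and $\varepsilon=K/(2^h+2K)$, reading $+$ as one. Set $\hat\sigma_j=\zeta$ if it accepts, and $\hat\sigma_j=-\zeta$ otherwise.
3. For $j=2,3,4$, use an amplifier to compare the frequency of $\hat\sigma_1=\hat\sigma_j$ with a fixed threshold. Pair copy 1 with the copy that is accepted.

**Lemma 5.1.** Let $L\ge C'\log p$ for a sufficiently large constant $C'$. With a suitable threshold and $p^{O(1)}$ samples, Procedure 2 succeeds with probability at least $2/3$. It has size $e^{O(L)}$ and depth $\tau(\theta)h/\log(L/4)+O(1)$.

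The proof is in Appendix D.

## 6 BROADCAST PROJECTIONS

Consider a forest with at most two children per node and all leaves at depth $r$. Call its trees *blocks*. Edge labels $\omega$ and root signs $y$ determine leaf signs $x(\omega,y)$. A leaf is *live* if every edge on its path to the root is labelled $*$. For a function $f$ of the leaves, write $f_\omega(y)=f(x(\omega,y))$.

A leaf is live with probability $\theta^r$, but these events are strongly dependent. If $2\theta>1$, a complete block has live leaves with probability bounded away from zero.

A *term* is a conjunction of conditions $x_i=\pm1$. A DNF of width $w$ is an OR of terms with at most $w$ conditions each. The usual proof of the switching lemma modifies a restriction and recovers the modification from the first true term. Here, modifying the path to one leaf also changes other leaves, and it can make an earlier term true. The next lemma handles this difficulty.

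**Lemma 6.1 (Path lemma).** Take a rooted tree with at most two children per node. For a leaf $i$, define a random assignment $X^i$ as follows. Give the root a uniform sign and run the broadcast only along the path to $i$. Give every other leaf the sign of its lowest ancestor on that path.

Let $G$ be an ordered list of nonempty terms, at least one of which is true under a constant assignment. Then
$$
\sum_i\Pr\big[\text{the first term of $G$ true under $X^i$ exists and contains $i$}\big]\ge\frac12 .
$$

Write $\operatorname{DT}$ for decision tree depth.

**Lemma 6.2 (Switching lemma).** For every DNF or CNF $F$ of width $w$ and every integer $s\ge1$,
$$\Pr_\omega\big[\operatorname{DT}(F_\omega)\ge s\big]\le(64\,w\,\theta^r)^s.$$

**Lemma 6.3 (Collapse).** Suppose $f$ has a circuit of size $W$ and depth $D\ge1$. For every integer $L\ge1$,
$$\Pr_\omega[f_\omega\text{ is not constant}]\le(128/\theta)^D L^{D-1}\theta^r+W2^{-L}.$$

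*Remark:* Take one complete block, constant $D$ and $W=2^{O(r)}$. The correlation of $f$ with the root is then $O(r^{D-1}\theta^r)$. A single leaf already has correlation $\theta^r$. This gives the exact exponent in the root reconstruction problem of Moitra, Mossel and Sandon.

**Lemma 6.4 (Merging lower bound).** Let all leaves of $U$ have depth in $[h,H]$, where $h\ge1$. Put
$$q=\Big(\sum_{i\text{ leaf of }U}\theta^{2\operatorname{depth}(i)}\Big)^{1/2}\quad\text{if }2\theta^2\le1,\qquad q=1\quad\text{otherwise}.$$
Suppose a circuit of size $W$ and depth $D$ has acceptance probabilities under $12|34$ and $13|24$ that differ by at least $1/4$. Then, for a constant $C=C(\theta)$,
$$\big(C(H+\log W)\big)^{D+1}\ge\frac1{\theta^hq}.$$

Lemmas 6.1–6.3 are proved in Appendix E, and Lemma 6.4 in Appendix F.

## 7 THEORETICAL GUARANTEES

Throughout this section $W\ge p^{C_0}$ for a sufficiently large constant $C_0$. The terms $o(1)$ tend to zero as $W\to\infty$.

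**Theorem 7.1 (Parallel time of structure learning).** Let $\delta\le\log_2p$ and $\theta=e^{-u}$.

(a) For every fixed $k$,
$$D_{\rm learn}\le(2u+o(1))\frac{\delta}{\log\log W}+O(1).$$

(b) For $k=2$,
$$D_{\rm learn}\ge(\tau(\theta)-o(1))\frac{\delta}{\log\log W}-O(1),\qquad\text{where }\tau(\theta)\ge u.$$

(c) For $k=2$ and $2\theta^2<1$, there is $c_0>0$ such that, whenever $\delta\le c_0\log p$,
$$D_{\rm learn}=(2u+o(1))\frac{\delta}{\log\log W}\pm O(1).$$

**Theorem 7.2 (Parallel time of merging).** For every $\theta\in(0,1)$,
$$D_{\rm merge}=(\tau(\theta)+o(1))\frac{h}{\log\log W}\pm O(1).$$

Appendix G derives both theorems from the lemmas. Table 1 shows the consequences for polynomial size.

| Depth of the tree | Optimal parallel time |
|---|---|
| $\delta=O(\log\log p)$ | $\Theta(1)$ |
| general $\delta$ | $\Theta(1+\delta/\log\log p)$ |
| $\delta=\Theta(\log p)$ | $\Theta(\log p/\log\log p)$ |

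*Table 1: Structure learning with two states and a sufficiently large polynomial number of processors.*

**Scope.** The upper bounds concern structure and finite alphabets. They use a larger polynomial number of processors than the $O(p^2)$ workers of Huang et al. Outside case (c), the leading constant for learning is determined only within a factor of two. The lower bounds depend on the machine model: with majority gates of unit cost, Procedure 1 has constant depth for every $\delta$.

# Appendix

## A RELATED WORKS

Reconstruction from short distances goes back to Erdős et al. (1999) and was developed by Mossel (2007) and Choi et al. (2011). Procedure 1 is a parallel arrangement of these ideas. The Kesten–Stigum threshold $2\theta^2=1$ governs root reconstruction (Evans et al., 2000) and the sample complexity of balanced trees (Mossel, 2004).

Zhang and Tan (2021) prove sample lower bounds for vector variables, and Devroye et al. (2024) study distance queries. Afshar et al. (2020) count parallel rounds of exact queries. Bryant et al. (2026) and Wen et al. (2026) study parallel likelihood computation and parallel sampling, rather than learning.

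The use of broadcast noise as a random restriction is due to Moitra, Mossel and Sandon (2020). Lemma 6.2 extends the lemma of Håstad (1986). Its proof builds on Razborov's encoding argument, as presented by Beame (1994). Projections that identify variables appear in Rossman, Servedio and Tan (2015). The new steps are the path lemma and its use to insert blocks into a decoding sequence. They give the exact rate $\theta^r$.

Lower bounds for detecting the bias of a coin are due to Shaltiel and Viola (2010) and Cohen, Ganor and Raz (2014). Appendix F uses the latter's view of a small bias as a restriction. The amplifier follows Ajtai and Ben-Or (1984), O'Donnell and Wimmer (2007) and Amano (2009). Lemma D.1 is a standard martingale bound of the kind studied by Shriver (2022).

## B THE AMPLIFIER

*Proof of Lemma 4.1.* Use layers of $\lceil e^{5L}\rceil$ NOR gates. The *reference density* is $z_0$ for the inputs and $e^{-L}$ for every later layer. Suppose a layer has $n$ nodes and reference density $z_*$. Wire each of its nodes to each gate of the next layer independently, with probability $1-e^{-L/(z_*n)}$.

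If the layer has density of ones $z_*(1+v)$, the gates of the next layer are independently one with probability $e^{-L(1+v)}$. By Hoeffding's inequality, their density is within $e^{-2L}/4$ of this value, except with probability $2\exp(-e^L/8)$. The next relative deviation $v'$ then satisfies
$$|v'-(e^{-Lv}-1)|\le e^{-L}/4\le\varepsilon/4.$$
If $L|v|\ge\varepsilon$, it follows that $v'$ has the opposite sign to $v$ and that $|v'|\ge\min\{L|v|,1\}/4$.

Initially $|v|\ge\varepsilon$. After $\lceil\log(1/\varepsilon)/\log(L/4)\rceil+1$ layers, $|v|\ge1/4$. After one more, either $1+v\ge1$ or $1+v\le2e^{-L/4}$. A final gate of the same kind outputs one with probability at most $e^{-L}$ in the first case, and at least $1-2Le^{-L/4}$ in the second. Negate it if the parity of the number of layers requires this. There are $O(L)$ layers, so the total error is at most $e^{-L/5}$. ∎

## C PROOF OF CORRECTNESS FOR PROCEDURE 1

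*Proof of Lemma 4.2.*

**Distances.** The quantity $e^{-\operatorname{dist}}$ is a Lipschitz function of the joint table, as long as the entries are bounded and the marginals are at least $\pi_0/2$. For Step 1 it therefore suffices to know every entry within $3\varepsilon$, where $\varepsilon=ce^{-R}$ and $c$ is a small constant. Since $\delta\le\log_2p$, we have $1/\varepsilon=p^{O(1)}$.

With $N=O(\varepsilon^{-2}\log p)$ samples, all empirical entries are within $\varepsilon$ of the truth with probability at least $0.9$. For each entry, run amplifiers with gap $\varepsilon$ at the thresholds $\varepsilon,2\varepsilon,\dots$ up to one. By a union bound, all of them meet their guarantees with probability at least $0.9$. The largest accepted threshold, or zero if there is none, is then within $2\varepsilon$ of the empirical entry. This takes depth $R/\log(L/4)+O(1)$.

An estimated table has $p^{O(1)}$ possible values. Any test on a bounded number of tables is thus a lookup of constant depth and polynomial size. Steps 2–5 combine such tests by a bounded number of quantifiers over triples. This proves the size and depth bounds.

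**Kept triples.** Write $m_A$ for the median of $A$. In a kept triple, $\hat d(a,b)=\lambda_A(a)+\lambda_A(b)\le2\rho+4\eta$, so its true distances are below $R$. Hence $\lambda_A(a)$ is within $3\eta/2$ of $\operatorname{dist}(a,m_A)$, and this distance is at most $\rho+4\eta$.

Every node is the median of a kept triple. For an observed node $a$, use $(a,a,a)$. For a hidden node, take an observed node within $\delta+1$ edges in each of three branches.

**Distances between medians.** For $a\in A$ and $b\in B$,
$$\operatorname{dist}(a,b)-\operatorname{dist}(a,m_A)-\operatorname{dist}(b,m_B)\le\operatorname{dist}(m_A,m_B).$$
The three paths from a median to its triple are edge-disjoint. We can therefore choose $a,b$ so that the walk through $a,m_A,m_B,b$ does not backtrack, and equality holds for that pair. If its distance is truncated to $R$, the left side is still at least $R-2(\rho+4\eta)=2u$. Consequently
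$$\big|\Delta(A,B)-\min\{\operatorname{dist}(m_A,m_B),2u\}\big|\le4\eta=l/5.$$
In particular, Step 4 identifies exactly the triples with equal medians.

**Edges.** Suppose $m_A,m_B$ are adjacent. Their distance is at most $u$, and every node is at least that far from one of them. So for every kept $C$, the maximum in Step 5 is at least $\Delta(A,B)-2l/5$. The edge is included.

Suppose instead that they are distinct and nonadjacent, with $\Delta(A,B)\le u+l/5$. Their distance is below $2u$. An interior node of their path is closer to each of them, by at least $l$, than they are to each other. Its triple gives a maximum of at most $\Delta(A,B)-3l/5$. The edge is excluded. ∎

## D PROOF OF CORRECTNESS FOR PROCEDURE 2

**Lemma D.1.** Let $\phi$ be a function of the leaves of a broadcast tree with uniform root. Suppose flipping leaf $i$ changes $\phi$ by at most $c_i$. Then $\Pr[|\phi-\mathbb E\phi|\ge z]\le2e^{-2z^2/V}$, where
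$$V=\sum_v\Big(\sum_{i\text{ at or below }v}\theta^{\operatorname{depth}(i)-\operatorname{depth}(v)}c_i\Big)^2.$$

*Proof.* Reveal the node signs with parents before children. Couple the two values of $\sigma_v$ by using the same edge labels below $v$. Only leaves joined to $v$ by $*$ edges change. The corresponding martingale increment thus has range at most the inner sum. Apply the Azuma–Hoeffding inequality. ∎

*Proof of Lemma 5.1.* Suppose a copy has $2^{h-1}+s$ positive leaves. Let $\varphi(t)$ be the acceptance probability in Step 2 when the number of positive inputs exceeds half by $t$. Put
$$\Phi(s)=\frac1{2K+1}\sum_{\xi=-K}^K\varphi(s+\xi).$$
For integers $s$ with $-K/2\le s<s+1\le K/2$,
$$\Phi(s+1)-\Phi(s)=\frac{\varphi(s+1+K)-\varphi(s-K)}{2K+1}\ge\frac1{6K}.\tag{1}$$

Given the leaves, $\hat\sigma_j$ has mean $\Phi(s)-\Phi(-s)$. By symmetry, $\mathbb E[\hat\sigma_j\mid\sigma_{v_j}]=\gamma\sigma_{v_j}$, where
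$$\gamma=\mathbb E\Phi(s^+)-\mathbb E\Phi(s^-)$$
and $s^\pm$ is the value of $s$ with root sign $\pm$. Generate $s^+$ and $s^-$ from the same edge labels. Then $s^+-s^-$ counts the live leaves and has mean $(2\theta)^h$.

Apply Lemma D.1 to $s$, with $c_i=1$. It gives
$$V=2^h\sum_{j=0}^h(2\theta^2)^j\le(h+1)\max\{2^h,(2\theta)^{2h}\}.$$
The probability $\beta$ that $|s^+|>K/2$ or $|s^-|>K/2$ is therefore at most $8e^{-C^2h/4}$. For large $C$, (1) yields
$$\gamma\ge\frac{(2\theta)^h-2^h\beta}{6K}-\beta\ge\frac ch\min\{1,(2\theta^2)^{h/2}\}.$$

The mean of $\hat\sigma_1\hat\sigma_j$ is $\gamma^2\theta^2$ for the correct partner and $\gamma^2\theta^3$ for the others. In Step 3, put the threshold midway between the two agreement probabilities, and use gap $\gamma^2(\theta^2-\theta^3)/8$. By Hoeffding's inequality, $O(\gamma^{-4})=p^{O(1)}$ samples suffice.

The logarithms of the inverse gaps in Steps 2 and 3 add up to at most
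$$h\min\Big\{\tfrac12\log2,\ \log\tfrac1\theta\Big\}+h\max\Big\{0,\ \log\tfrac1{2\theta^2}\Big\}+O(\log(2h)).$$
The first two terms sum to $\tau(\theta)h$. Since $h=O(L)$, Lemma 4.1 gives the stated depth. ∎

## E PROOF OF THE SWITCHING LEMMA

### E.1 One block

*Proof of Lemma 6.1.* Call a term *$b$-pure* if all its conditions require the sign $b$. Let $\beta(T)=\theta^j$, where $j$ is the depth of the lowest common ancestor of the leaves in $T$. Let $M(y)$ be the sum in the lemma, conditioned on root sign $y$.

We prove two claims for every list of nonempty terms, by induction on the tree.

- **(I)** If $T$ is the first $b$-pure term, then $M(b)\ge(1+\beta(T))/2$.
- **(II)** If $T$ is any $b$-pure term, then $M(-b)\ge(1-\beta(T))/2$.

Applying both to the first $b$-pure term and averaging proves the lemma. For a one-node tree $\beta(T)=1$, and both claims are immediate.

Let $c$ be a child of the root and $y$ a sign. Form a list $G_c^y$ as follows. Set all leaves outside the sub-tree of $c$ to $y$, and delete falsified terms and satisfied conditions. If an empty term appears, delete it and everything after it. Let $M_c^y$ be the function $M$ for this list on the sub-tree of $c$. Splitting the paths by their first edge gives
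$$M(y)=\sum_c m_c(y),\qquad m_c(y)=\tfrac{1+\theta}2M_c^y(y)+\tfrac{1-\theta}2M_c^y(-y).$$

Suppose $G_c^y$ contains a $b$-pure term with parameter $\beta'$, measured from $c$. Let $\beta''$ be the parameter of its first $b$-pure term, and put $\gamma=\min\{\beta',\beta''\}$. By induction, $M_c^y(b)\ge(1+\gamma)/2$ and $M_c^y(-b)\ge(1-\gamma)/2$. Hence
$$m_c(y)\ge\frac{1+yb\,\theta\gamma}{2}.\tag{2}$$

*Claim (I).* Take $y=b$. A term that becomes empty or $b$-pure was already $b$-pure. So, for each child $c$ whose sub-tree meets $T$, the remainder of $T$ is the first $b$-pure term of $G_c^b$. If $T$ meets two sub-trees, (2) gives $M(b)\ge1$. If it meets only one, then $\theta\gamma=\beta(T)$, and (2) gives the claim.

*Claim (II).* If $T$ meets two sub-trees, then $\beta(T)=1$ and there is nothing to prove. If $G$ has a $(-b)$-pure term, (I) gives $M(-b)\ge1/2$. In the remaining case, $T$ lies in the sub-tree of one child $c$, and no term becomes empty when $G_c^{-b}$ is formed. Thus $T$ survives in that list. Apply (2) with $y=-b$ and $\theta\gamma\le\beta(T)$. ∎

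### E.2 Many blocks

*Proof of Lemma 6.2.* By negation we may assume that $F$ is a DNF. Fix an order of its terms.

**The decision tree.** Given $\omega$, evaluate $F_\omega$ as follows. Take the first term that some assignment of the unqueried roots makes true. If there is none, output false. If it has no live leaf in an unqueried block, output true. Otherwise query all unqueried blocks in which it has a live leaf, and repeat.

For each $\omega$, fix a longest branch and let $n(\omega)$ be its number of queries. We show that for $n\ge1$,
$$\Pr[n(\omega)=n]\le(32w\theta^r)^n.\tag{3}$$
Summing over $n\ge s$ proves the lemma when $64w\theta^r<1$. Otherwise the lemma is trivial.

Fix $\omega$ with $n(\omega)=n$, and fix arbitrary root signs $y$. Let $T_1,\dots,T_m$ be the terms that cause queries on the branch. A block queried for $T_j$ has *stage* $j$. For such a block $B$, let $\alpha_B$ be the sign that $T_j$ requires of its live leaves, and let $\pi_B$ be the answer on the branch.

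Define $y^j$ to equal $\pi_B$ on blocks of stage less than $j$, $\alpha_B$ on blocks of stage at least $j$, and $y$ on unqueried blocks. Then
$$T_j\text{ is the first true term under }x(\omega,y^j).\tag{4}$$

**Schedules.** To *resample* a block at a live leaf, replace its root sign and the labels on the path to that leaf by fresh independent ones. Only the live leaves of that block can change sign. On the tree spanned by them, the new signs have the law $X^i$ of Lemma 6.1. Below, "live" always refers to the original $\omega$.

Let $A$ be a set of queried blocks. Suppose each $B\in A$ has been resampled at a live leaf $i_B$. For $A'\subseteq A$, the *state* $(A',j)$ uses the resampled values in the blocks of $A'$, and uses $(\omega,y^j)$ elsewhere. A *schedule* is a sequence of states from $(A,1)$ to $(\varnothing,m)$, with two kinds of step.

- *Restore:* go from $(A',j)$ to $(A'\setminus\{B\},j)$, where $B\in A'$. This is allowed if the first true term contains $i_B$.
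- *Advance:* go from $(A',j)$ to $(A',j+1)$. This is allowed if the first true term is $T_j$ and $A'$ has no block of stage $j$.

**Schedules exist with large total probability.** We claim that
$$\sum_{(i_B)_{B\in A}}\Pr[\text{a schedule exists}]\ge2^{-|A|}.\tag{5}$$
The sum is over choices of live leaves, and the probability is over the resampling. For $A=\varnothing$, this follows from (4).

For the induction step, fix leaves and resampled values for $A$ that admit a schedule, and fix one such schedule. Let $B\notin A$ be a block of stage $j$. Write the states as $S_1,S_2,\dots$ and their first true terms as $Q_1,Q_2,\dots$. Let $Q_t$ be the first of these terms that has a live leaf in $B$.

The last state of stage $j$ has first true term $T_j$. So $t$ exists and $S_t$ has stage at most $j$. In particular, $B$ has root sign $\alpha_B$ in $S_1,\dots,S_t$.

Build a list $G$ in $t$ consecutive parts. Part $a$ consists, in order, of the terms before $Q_a$ whose conditions outside the live leaves of $B$ all hold in $S_a$. Append $Q_t$ to part $t$. In every entry, keep only the conditions on live leaves of $B$.

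The terms before $Q_a$ are false in $S_a$, so their entries are nonempty. The last entry is nonempty and $\alpha_B$-pure. Lemma 6.1 therefore applies. Summed over the live leaves $i_B$, the probability that the first true entry after resampling $B$ contains $i_B$ is at least $1/2$.

Suppose this event occurs, with the entry in part $a$. When $B$ is resampled, the states $S_1,\dots,S_{a-1}$ keep their first true terms. Indeed, those terms have no live leaf in $B$, and no earlier term has become true. The first true term of $S_a$ now contains $i_B$.

Follow the old schedule up to $S_a$ with $B$ resampled, restore $B$, and then finish the old schedule. Any advance before the restoration starts at a stage below $j$, so it is still allowed. This is a schedule for $A\cup\{B\}$, which proves (5).

**Schedules have short descriptions.** Let $A$ consist of all $n$ queried blocks. Suppose we are given only the labels and root signs $Z$ of the initial state. We can replay a schedule from the following advice.

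1. The sequence of step types. Its length is less than $2n$, so there are at most $4^n$ choices.
2. For each restoration, the position of $i_B$ in the first true term, and the signs $\alpha_B,\pi_B$. There are at most $(4w)^n$ choices.

To restore, label the path to $i_B$ with $*$ and set the root to $\alpha_B$. To advance, find the restored blocks that have not yet been switched and have a live leaf in the first true term. These are exactly the blocks of the current stage. Switch their roots to $\pi_B$.

Thus $I=\{i_B:B\in A\}$ belongs to a family $\mathcal I(Z)$ of at most $(16w)^n$ sets. This family depends only on $F$, $n$ and $Z$.

**Counting.** Now let $\omega$ be random and $y$ uniform. For any set $I$ of $n$ leaves in distinct blocks, obtain $Z_I$ from $(\omega,y)$ by refreshing the paths to $I$ and their root signs. Then $Z_I$ has the same law as $Z=(\omega,y)$. It is independent of the event that all leaves of $I$ are live in $\omega$, which has probability $\theta^{rn}$. By (5),
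$$
2^{-n}\Pr[n(\omega)=n]\le\sum_I\Pr[I\text{ is live and }I\in\mathcal I(Z_I)]
\le\theta^{rn}\,\mathbb E|\mathcal I(Z)|\le(16w\theta^r)^n.
$$
This proves (3). ∎

### E.3 Circuits

*Proof of Lemma 6.3.* Put $w_1=1$ and $w_j=L$ for $j>1$. Let $r_j$ be the least integer with $128w_j\theta^{r_j}\le1$, so that $\theta^{-r_j}\le128w_j/\theta$. We may assume $r_1+\dots+r_{D-1}\le r$, since otherwise the claimed bound exceeds one.

For $j=1,\dots,D-1$, reveal the labels of the next $r_j$ levels from the bottom. Inductively, the inputs of each gate in layer $j$ have decision tree depth at most $w_j$ before this step. The gate is therefore a DNF or CNF of width $w_j$. By Lemma 6.2, its decision tree depth after the step is at most $L$, except with probability $2^{-L}$. Later projections cannot increase this depth. The total failure probability is at most $W2^{-L}$.

If no failure occurs, the output is a DNF or CNF of width $w_D$. Apply Lemma 6.2 with $s=1$ to the remaining levels. The output is nonconstant with probability at most
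$$64w_D\,\theta^{r-r_1-\dots-r_{D-1}}\le(128/\theta)^DL^{D-1}\theta^r.\qquad∎$$

## F LOWER BOUND FOR MERGING

*Proof of Lemma 6.4.* By averaging, assume the circuit is deterministic. It reads at most $W$ samples. Put $L=\lceil\log_2W\rceil+H+C_1$, where $C_1$ is a large integer depending on $\theta$.

**Posterior means are small.** Let $m$ be the conditional mean of the root of $U$ given its leaves. Put $\bar q=\min\{1,C_2Lq\}$ for a large constant $C_2$. We claim that
$$\Pr[|m|>\bar q]\le2\cdot2^{-L}.\tag{6}$$
Only the case $2\theta^2\le1$ needs proof.

Let $\ell_v$ be half the log-likelihood ratio for $\sigma_v$ given the leaves below $v$. It is a sum over the children of $v$.- An internal child $c$ contributes $\operatorname{artanh}(\theta\tanh\ell_c)$, which is $\theta$-Lipschitz in $\ell_c$.
- A leaf child contributes $\pm\operatorname{artanh}\theta$.

Since $m=\tanh\ell_{\rm root}$, flipping leaf $i$ changes $m$ by $O(\theta^{\operatorname{depth}(i)})$.

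Put $E_v=\sum_i\theta^{2(\operatorname{depth}(i)-\operatorname{depth}(v))}$, summing over the leaves at or below $v$. Since $\theta^2\le1/2$, Kraft's inequality gives $E_v\le1$. The parameter in Lemma D.1 therefore satisfies
$$V\le C\sum_v\theta^{2\operatorname{depth}(v)}E_v^2\le C\sum_v\theta^{2\operatorname{depth}(v)}E_v\le C(H+1)q^2.$$
As $\mathbb Em=0$ and $H+1\le L$, this proves (6).

**Changing one correlation at a time.** Write $\sigma_j$ for the sign at $v_j$. Under both pairings, the law of $(\sigma_1,\dots,\sigma_4)$ is strictly positive, its odd moments vanish, and $\mathbb E\sigma_1\sigma_2\sigma_3\sigma_4=\theta^4$. The two laws differ by
$$\frac{\theta^2-\theta^3}{16}\,(\sigma_1\sigma_2+\sigma_3\sigma_4-\sigma_1\sigma_3-\sigma_2\sigma_4).$$

Divide the segment between them into short pieces, and traverse each piece one monomial at a time. This takes $J=J(\theta)$ steps, and all intermediate probabilities stay bounded below. If the pieces are short enough, the endpoints of each step have the form
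$$\nu_\pm=(1-\kappa)\nu+\kappa\,\frac{1\pm\sigma_i\sigma_j}{16},$$
where $\nu$ is a probability law and $0<\kappa<1$.

**One step.** Condition on which samples use the component $\nu$, and on those samples in full. In every other sample, condition on all leaves outside copy $i$. This information has the same law under $\nu_+$ and $\nu_-$. Given it, the roots of copy $i$ in the remaining samples $t$ are independent, with means $\pm m_t$. Here $m_t$ is the posterior mean computed from copy $j$. By (6), all $|m_t|\le\bar q$ except with probability $2W2^{-L}$.

Let $g\ge0$ be the largest integer with $\theta^g\ge\bar q$. A root of mean $\pm m_t$ can be generated by placing a path of $g$ broadcast edges above it, with top sign of mean $\pm m_t/\theta^g$. The two hypotheses now differ only in the laws of these top signs.

In each copy, fix the edge labels below depth $h$ of $U$. Every input becomes a constant or a copy of a node at depth $h$. We obtain a circuit on a forest whose leaves all have depth $h+g$. By Lemma 6.3, this step changes the acceptance probability by at most
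$$(128L/\theta)^D\,\theta^{h-1}\bar q+3W2^{-L}.$$

Choose $C_1$ so that $3JW2^{-L}\le1/8$. Summing over the $J$ steps gives
$$\tfrac18\le JC_2L\,(128L/\theta)^D\,\theta^{h-1}q,$$
which implies the lemma. ∎

## G PROOF OF THEOREMS 7.1 AND 7.2

**Upper bounds.** Take $L=c\log W$ with $c$ small enough that the size is at most $W$. For large $C_0$, Lemmas 4.2 and 5.1 apply. Also $\log(L/4)=\log\log W-O(1)$. This proves Theorem 7.1(a) and the upper bound in Theorem 7.2.

**Complete sub-trees.** If $U$ is complete of height $h$, then $q=\min\{1,(2\theta^2)^{h/2}\}$, so $\theta^hq=e^{-\tau(\theta)h}$. When $h=O(\log W)$, Lemma 6.4 gives
$$D\ge\frac{\tau(\theta)h}{\log\log W+O(1)}-1.\tag{7}$$
This completes Theorem 7.2.

**Harder sub-trees for $2\theta^2<1$.** Choose $H_0=O(h)$ with $(2\theta^2)^{H_0}\le\theta^{2h}$. Build $U$ from nodes of types $0,\dots,h$.

- The root has type $h$, and nodes of type zero are leaves.
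- A node of type $j\ge1$ at depth less than $H_0$ has children of types $j-1$ and $h$.
- At depth $H_0$ or more, it has two children of type $j-1$.

Every node has a leaf within $h$ levels below it. The smallest leaf depth is $h$, and the largest is at most $H_0+h$.

A leaf at depth $n\le H_0$ is determined by its ancestor at depth $n-h$, so there are at most $2^{n-h}$ such leaves. Kraft's inequality handles the deeper leaves. Hence
$$q^2\le\sum_{n\ge h}2^{n-h}\theta^{2n}+(2\theta^2)^{H_0}=O(\theta^{2h}).$$
For $h=O(\log W)$, Lemma 6.4 now gives
$$D\ge\frac{2uh}{\log\log W+O(1)}-O(1).\tag{8}$$

**From learning to merging.** Bounded $\delta$ is covered by the additive constants, so let $h=\delta-2\ge1$. With either choice of $U$, the joined tree has depth at most $h+1$. It has at most $p$ leaves, provided that $\delta\le c_0\log p$ for the second choice.

Attach a path of observed nodes to one leaf, so that exactly $p$ nodes are observed. Once the labels of this path are drawn, its variables are constants or copies of that leaf. A learner for depth $\delta$ can therefore be run on the merging data with no extra layers.

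It remains to read the pairing from the output. Fix leaves $a_1,a_2$ of depth $h$ in copies 1 and 2. Their graph distance is $2h+2$ under $12|34$ and $2h+3$ under $13|24$.

Discard the added observed nodes. A correct output uses only $2^{O(\delta)}$ hidden names. Hash all hidden names at random into a set of size $2^{O(\delta)}$, large enough that the used names collide with probability at most $0.01$. The hashed adjacency matrix costs one OR layer. Now test for a walk of length at most $2h+2$ from $a_1$ to $a_2$.

- If $\delta\le\sqrt{\log W}$, try all $2^{O(\delta^2)}=W^{O(1)}$ walks in constant depth.
- Otherwise use repeated squaring, in depth $O(\log\delta)=o(\delta/\log\log W)$.

The resulting circuit has size $W^{O(1)}$. Its acceptance probabilities under the two pairings differ by more than $1/4$. Inequality (7) proves Theorem 7.1(b). Inequality (8), together with part (a), proves Theorem 7.1(c). ∎
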